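\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\LCal}{\mathcal{L}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\WCal}{\mathcal{W}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\ZCal}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Talagrand's Inequality for Relaxed Wasserstein Distances\\ with Applications to GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed Wasserstein (RW) distances use the Bregman cost of a convex potential $\phi$ in order to fit the geometry of data. Their introduction left two questions open: (i) how should $\phi$ be chosen, and (ii) what does a good choice achieve? We show that unbiased minibatch training forces $\nabla\phi$ to transport the model to a fixed prior. Our main theorem states that, for this choice and a log-concave prior, concentration of measure is equivalent to Talagrand's transport--entropy inequality, up to a universal constant. This holds for \emph{every} distribution with finite second moment, whereas the Euclidean equivalence requires a curvature assumption and fails for two clusters. With a Gaussian prior, it follows that $RW(\mu,\nu)\le C\sigma\,KL(\mu\|\nu)$ whenever $\nu$ has Gaussian concentration at scale $\sigma$, even if $\nu$ is discrete, disconnected or singular. The RW loss then satisfies the basic inequality of a log-likelihood. We deduce parametric estimation rates without any smoothness assumption, and a dimension-free $O(1/n)$ rate for stochastic gradient training of linear critics.
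\end{abstract}

\section{Introduction}\label{sec:intro}
Generative Adversarial Networks (GANs)~\cite{GAN} are often trained with a Wasserstein loss~\cite{WGAN}. Guo, Hong, Lin and Yang~\cite{GHLY} argued that the Euclidean ground cost fits data poorly and slows training. They proposed Relaxed Wasserstein (RW) distances, built on the Bregman cost of a convex potential $\phi$, and left the choice of $\phi$ as an open problem. Their statistical guarantees, a total variation bound and an $n^{-1/d}$ moment bound, come from comparison with the Wasserstein-1 distance. They therefore do not show what a good $\phi$ can gain.

A classical test of whether a cost fits a distribution $\nu$ is Talagrand's inequality~\cite{Tal}, which bounds the cost of transporting $\mu$ to $\nu$ by a multiple of the Kullback--Leibler (KL) divergence. It implies concentration of measure~\cite{Marton}. For the quadratic cost the converse is false: a bounded distribution with two separated clusters is concentrated, but satisfies no such inequality. A theorem of Milman~\cite{Milman}, given a transport proof by Gozlan, Roberto and Samson~\cite{GRS}, restores the converse under a curvature condition such as log-concavity. Data distributions cannot be expected to satisfy that condition.

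In this paper, we show that a suitable Bregman cost makes the curvature condition on the data unnecessary. Our contributions are the following.

First, we prove that minibatch RW losses compare models without bias exactly when $\nabla\phi$ maps each model to one fixed prior, up to translation. We call such a potential \emph{adapted}. Second, and mainly, we prove that concentration for the adapted cost is equivalent to Talagrand's inequality for that cost (Theorem~\ref{thm:main}). In latent coordinates, this extends the log-concave case of~\cite{Milman,GRS} from the quadratic cost to the Bregman cost of an arbitrary convex function. Such costs need not be smooth or symmetric, and need not satisfy even an approximate triangle inequality. Third, we show that ordinary Euclidean concentration already suffices (Theorem~\ref{thm:euclid}). Finally, we derive fast rates for estimation and for training (Theorems~\ref{thm:erm} and~\ref{thm:sgd}).

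Several earlier results are close to ours. Bregman transport inequalities are known when the potential is the negative log-density of a log-concave measure~\cite{BL,CE}. Moment maps give weighted Poincar\'e inequalities for general distributions~\cite{Fathi}, but their latent law changes with the distribution. Hessian metrics have also been studied when both source and target are log-concave~\cite{Kol}, and through mirror Langevin diffusions~\cite{CKP}. For a fixed prior and an arbitrary target, the closest results we know are the strong convexity estimates of Delalande and M\'erigot~\cite{DM} and their entropic versions~\cite{CDV}. These assume bounded supports, and their constants grow with the product of the two diameters. That product has order $d$ for data in $[0,1]^d$ and a prior of radius $\sqrt d$. Other stability estimates assume semiconcave potentials~\cite{CCGT}; see also~\cite{LM} for the stability of Brenier potentials. Our training objective is the known semi-dual, for which~\cite{HR,DNP} prove fast rates under smoothness assumptions.

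\textbf{Organization.} Section~\ref{sec:prelim} defines the adapted cost. Section~\ref{sec:result} contains the results, their proofs and the algorithm. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\gamma$ for the standard Gaussian distribution and $\PCal_2$ for the distributions on $\br^d$ with finite second moment. The push-forward of $\rho$ by $g$ is $g_\#\rho$, the conditioning of $\rho$ on $A$ is $\rho_A$, and the convex conjugate of $u$ is $u^*$. We put $x_\pm=\max\{\pm x,0\}$. The letter $C$ denotes universal constants, which may change from line to line.

\section{Relaxed Wasserstein distances with adapted costs}\label{sec:prelim}
Let $c\ge0$ be a continuous cost on a Polish space, and let $T_c(\alpha,\beta)$ be the infimum of $\int c\,d\pi$ over couplings $\pi$ of $\alpha$ and $\beta$. A pair $(F,G)$ of real Borel functions is \emph{$c$-admissible} if $F(z)-G(z')\le c(z,z')$ for all $z,z'$. Kantorovich duality~\cite[Theorem~5.10]{Vil} states that
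\begin{equation}\label{eq:dual}
T_c(\alpha,\beta)=\sup\Big\{\int F\,d\alpha-\int G\,d\beta:\ (F,G)\text{ bounded and $c$-admissible}\Big\}.
\end{equation}
Admissibility is preserved if we add one constant to both functions, or clip both to one interval.

For $\mu,\rho\in\PCal_2$, let $M(\mu,\rho)$ be the maximum of $\EE\langle X,Z\rangle$ over couplings. It is Lipschitz in $\mu$ for the Wasserstein-2 distance $W_2$. By Brenier's theorem~\cite{Vil}, if $\mu$ has a density, the maximum is attained by $Z=\nabla\psi(X)$ for a convex $\psi$.

The RW distance $RW_\phi$ of~\cite{GHLY} is the transport cost for $B_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. With $z=\nabla\phi(y)$, we have $B_\phi(x,y)=\phi(x)+\phi^*(z)-\langle x,z\rangle$. This gives the known formula~\cite{CJ,KRW}
\begin{equation}\label{eq:RW}
RW_\phi(\mu,\nu)=\int\phi\,d\mu+\int\phi^*\,d\rho-M(\mu,\rho),\qquad\text{where }\rho=(\nabla\phi)_\#\nu .
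\end{equation}

Now fix a \emph{prior} $\rho$ with a log-concave density $p$, and let $\Omega$ be the interior of its support. We call $\rho$ \emph{strongly log-concave} if $p(z)e^{\|z\|^2/2}$ is log-concave. This includes $\gamma$ and its conditionings on convex sets. Given $\nu\in\PCal_2$, Brenier's theorem provides a convex $u:\Omega\to\br$ whose gradient $g=\nabla u$ satisfies $g_\#\rho=\nu$. The \emph{adapted potential} of $\nu$ is
\[
\phi(x)=u^*(x)=\sup_{z\in\Omega}\{\langle x,z\rangle-u(z)\}.
\]
Let $\ZCal\subseteq\Omega$ be the set where $u$ is differentiable. It is a $G_\delta$ set of full measure, hence Polish, and $g$ is continuous on it. Since $g\in L^2(\rho)$, convexity shows that $u$ and $\phi\circ g$ are $\rho$-integrable.

Each $z\in\ZCal$ is a subgradient of $\phi$ at $g(z)$, and we use it in place of $\nabla\phi(g(z))$ when $\phi$ is not differentiable there. Accordingly, $RW(\mu,\nu)$ denotes the right-hand side of Eq.~\eqref{eq:RW} for the prior $\rho$ and the adapted potential of $\nu$. In latent coordinates the cost is
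\begin{equation}\label{eq:cost}
c(z,z')=B_\phi(g(z),g(z'))=u(z')-u(z)-\langle g(z),z'-z\rangle,\qquad z,z'\in\ZCal .
\end{equation}
If $\mu\in\PCal_2$ and $\mu\ll\nu$, then $\tilde\mu=(\frac{d\mu}{d\nu}\circ g)\rho$ satisfies $g_\#\tilde\mu=\mu$. Therefore
\begin{equation}\label{eq:lift}
RW(\mu,\nu)\le T_c(\tilde\mu,\rho),\qquad KL(\tilde\mu\|\rho)=KL(\mu\|\nu).
\end{equation}

\begin{remark}
If $\nu$ has a density, then $\phi$ is differentiable $\nu$-almost everywhere and $\nabla\phi$ inverts $g$. In this case $RW$ is given by the definition in~\cite{GHLY}, and statements about $(\rho,c)$ are statements about $(\nu,B_\phi)$. Latent coordinates let us include singular distributions as well.
\end{remark}

For a general cost $c$, we say that a distribution $\lambda$ is \emph{$(c,K)$-concentrated} if all nonempty Borel sets $A,B$ satisfy
\begin{equation}\label{eq:conc}
\lambda(A)\lambda(B)\le 2e^{-c(A,B)/K},\qquad\text{where }c(A,B)=\inf_{A\times B}c .
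\end{equation}
We say \emph{$\sigma$-concentrated} when $c(x,y)=\|x-y\|^2$ and $K=\sigma^2$.

\begin{remark}
Being $\sigma$-concentrated is the usual Gaussian concentration property. Every distribution on a set of diameter $D>0$ is $D$-concentrated, because disjoint sets have $\lambda(A)\lambda(B)\le1/4$.
\end{remark}

\section{Main Results}\label{sec:result}
Wasserstein losses have biased minibatch gradients~\cite{Bel}. We begin by showing that, within the RW family, adapted potentials are the only way to compare models without bias. Translating $\rho$ adds a linear function to $\phi$, which leaves $B_\phi$ unchanged.

\begin{proposition}\label{prop:unique}
Let $\XCal$ be compact with nonempty interior. For $i=0,1$, let $\nu_i\in\PCal(\XCal)$, and let $\phi_i$ be convex, continuous on $\XCal$ and differentiable $\nu_i$-almost everywhere, with $\rho_i=(\nabla\phi_i)_\#\nu_i\in\PCal_2$. Put $\Delta(\mu)=RW_{\phi_0}(\mu,\nu_0)-RW_{\phi_1}(\mu,\nu_1)$. Fix $k\ge1$, and let $\widehat\mu_k$ be the empirical distribution of $k$ samples from $\mu$. Then $\EE\Delta(\widehat\mu_k)=\Delta(\mu)$ for all $\mu\in\PCal(\XCal)$ if and only if $\rho_1$ is a translate of $\rho_0$.
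\end{proposition}
\begin{proof}
Let $\bar\rho_i$ be the centered translate of $\rho_i$, and let $Q(\mu)=M(\mu,\bar\rho_0)-M(\mu,\bar\rho_1)$. By Eq.~\eqref{eq:RW}, $(\Delta+Q)(\mu)$ is the integral of a fixed function against $\mu$. This proves sufficiency.

Conversely, suppose that $\EE Q(\widehat\mu_k)=Q(\mu)$ for all $\mu$. Resample $k$ points from $\widehat\mu_k$, and repeat. Each round preserves the expectation of $Q$ and produces a point mass with probability at least $k^{-k}$. Point masses are absorbing, $Q$ vanishes on them, and $Q$ is bounded on $\PCal(\XCal)$. Hence $Q=0$ on $\PCal(\XCal)$. Since $Q$ is translation invariant, homogeneous under dilations and $W_2$-continuous, it vanishes on $\PCal_2$. Thus $W_2^2(\bar\rho_0,\bar\rho_1)=Q(\bar\rho_0)-Q(\bar\rho_1)=0$.
\end{proof}

Our main theorem describes the geometry that this choice produces.

\begin{theorem}\label{thm:main}
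There is a universal constant $C_0$ with the following property. Let $\rho$ be any log-concave prior, let $\nu\in\PCal_2$ be arbitrary, and let $c$ be the adapted cost in Eq.~\eqref{eq:cost}. If $\rho$ is $(c,K)$-concentrated, then with $\kappa=C_0K$,
\begin{equation}\label{eq:tal}
T_c(\alpha,\beta)\le\kappa\big(KL(\alpha\|\rho)+KL(\beta\|\rho)\big)\quad\text{for all distributions $\alpha,\beta$ on $\ZCal$},
\end{equation}
and every $c$-admissible pair satisfies
\begin{equation}\label{eq:tau}
\int e^{F/\kappa}\,d\rho\int e^{-G/\kappa}\,d\rho\le1 .
\end{equation}
In particular, $RW(\mu,\nu)\le\kappa\,KL(\mu\|\nu)$ for all $\mu\in\PCal_2$. Conversely, Eq.~\eqref{eq:tal} implies that $\rho$ is $(c,\kappa)$-concentrated.
\end{theorem}

Concentration easily bounds transport costs up to an additive constant. The difficulty is to remove that constant. We use the symmetrized cost
\[
s(z,z')=c(z,z')+c(z',z)=\langle g(z')-g(z),z'-z\rangle .
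\]
If $z_0,\dots,z_N\in\ZCal$ are equally spaced along a segment, the gradients telescope:
\begin{equation}\label{eq:telescope}
\sum_{j=1}^N s(z_{j-1},z_j)=\frac1N\,s(z_0,z_N).
\end{equation}
So $s$ behaves like a squared distance along straight lines, however irregular $u$ is. Log-concavity of the prior will supply enough straight lines.

The proof requires four lemmas. The first is a version of an argument in~\cite{GRS}.

\begin{lemma}\label{lem:tails}
Let $c\ge0$ be a continuous cost on a Polish space, and let $\lambda$ be $(c,1)$-concentrated.
\begin{itemize}
\item[(i)] After adding a common constant, every bounded $c$-admissible pair satisfies $\lambda(F\ge r)\le\sqrt2e^{-r}$ and $\lambda(G\le-r)\le\sqrt2e^{-r}$ for all $r$.
\item[(ii)] If $\alpha\le\lambda/a$ and $\beta\le\lambda/b$ are distributions, then $T_c(\alpha,\beta)\le2+\log\frac2{ab}$.
\end{itemize}
\end{lemma}
\begin{proof}
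The cost between $\{F\ge r\}$ and $\{G\le-r'\}$ is at least $r+r'$. Hence the positive finite numbers $\sup_re^r\lambda(F\ge r)$ and $\sup_re^r\lambda(G\le-r)$ have product at most $2$. A common shift preserves the product and makes them equal, which proves (i). After this shift,
\[
\int F\,d\alpha\le\int_0^\infty\min\{1,\sqrt2e^{-r}/a\}\,dr=1+\log(\sqrt2/a),
\]
and likewise $-\int G\,d\beta\le1+\log(\sqrt2/b)$. Eq.~\eqref{eq:dual} gives (ii).
\end{proof}

The second lemma is McCann's interpolation argument~\cite{McC} with an arbitrary base measure. Its last assertion is a form of Kolesnikov's two-map Talagrand inequality; see~\cite[Lemma~2.2]{GMW}.

\begin{lemma}\label{lem:interp}
Let $X$ have a density $q$. For $i=0,1$, let $Z_i=\nabla\psi_i(X)$ with $\psi_i$ convex, and suppose that the law of $Z_i$ is at most $\rho/m_i$. Then, for $t\in[0,1]$, the law of $Z_t=(1-t)Z_0+tZ_1$ is at most $m_0^{t-1}m_1^{-t}\rho$. If $\rho$ is strongly log-concave, then also $\EE\|Z_0-Z_1\|^2\le4\log\frac1{m_0m_1}$.
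\end{lemma}
\begin{proof}
We use the Jacobian equation from~\cite{McC}: if $\psi$ is convex and $\nabla\psi(X)$ has a density $\tilde p$, then $q(X)=\tilde p(\nabla\psi(X))\det\nabla^2\psi(X)$ almost surely, where $\nabla^2$ is the Alexandrov Hessian. In particular, $\nabla^2\psi_0(X)$ and $\nabla^2\psi_1(X)$ are positive definite. So is their convex combination, and the area formula shows that $Z_t$ has a density $p_t$. The Jacobian equation for $(1-t)\psi_0+t\psi_1$ and the concavity of $\log\det$ give
\[
p_t(Z_t)\le p_0(Z_0)^{1-t}p_1(Z_1)^t\le m_0^{t-1}m_1^{-t}\,p(Z_0)^{1-t}p(Z_1)^t\le m_0^{t-1}m_1^{-t}\,p(Z_t)
\]
almost surely. This proves the first assertion. If $\rho$ is strongly log-concave and $t=1/2$, the last inequality gains a factor $e^{-\|Z_0-Z_1\|^2/8}$. Taking logarithms and using nonnegativity of KL, we obtain
\[
0\le\EE\log\frac{p_{1/2}(Z_{1/2})}{p(Z_{1/2})}\le\frac12\log\frac1{m_0m_1}-\frac18\EE\|Z_0-Z_1\|^2 .\qedhere
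\]
\end{proof}

In the next two lemmas, $c$ is the adapted cost and $\rho$ is $(c,1)$-concentrated. We first construct random segments that leave a given set at low cost.

\begin{lemma}\label{lem:paths}
Let $A\subseteq\ZCal$ have mass $m=\rho(A)\in(0,1/2]$, and put $\ell=\log(1/m)$. There is a random segment $Z_t=(1-t)Z_0+tZ_1$ with $Z_0\sim\rho_A$ such that, for each $t\in[0,1)$,
\[
\mathrm{Law}(Z_t)\le m^{t-1}\rho,\qquad\EE\,s(Z_0,Z_t)\le\frac{5\ell t}{1-t}.
\]
\end{lemma}
\begin{proof}
Let $Z_0\sim\rho_A$ and $X=g(Z_0)+\varepsilon Z_0$ with $\varepsilon>0$. The conjugate $\psi_0$ of $u+\varepsilon\|\cdot\|^2/2$ has a Lipschitz gradient, and $Z_0=\nabla\psi_0(X)$. Lipschitz maps preserve null sets, so $X$ has a density. Let $Z_1=\nabla\psi_1(X)\sim\rho$ be given by Brenier's theorem. Lemma~\ref{lem:interp} gives the bound on the law of $Z_t$. In particular, $Z_t\in\ZCal$ almost surely for each $t$.

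The pair $(Z_0,Z_1)$ maximizes $\EE\langle g(Z_0)+\varepsilon Z_0,Z_1\rangle$ among couplings of $\rho_A$ and $\rho$. Equivalently, it minimizes $\EE[c(Z_0,Z_1)+\varepsilon\|Z_0-Z_1\|^2/2]$. By Lemma~\ref{lem:tails} and $\ell\ge\log2$, we have $T_c(\rho_A,\rho)\le2+\log2+\ell<5\ell$. Thus $\EE\,c(Z_0,Z_1)\le5\ell$ when $\varepsilon$ is small.

Finally, the convex function $\chi(t)=u(Z_t)$ satisfies $\chi(1)-\chi(0)\ge t\chi'(0)+(1-t)\chi'(t)$. Therefore
\[
c(Z_0,Z_1)=\chi(1)-\chi(0)-\chi'(0)\ge(1-t)\big(\chi'(t)-\chi'(0)\big)=\frac{1-t}{t}\,s(Z_0,Z_t)
\]
for $0<t<1$. Taking expectations completes the proof.
\end{proof}

The last lemma is the key step. It upgrades a tail bound for $F$ to one proportional to the gap between $F$ and $G$. Its dyadic truncation is a standard device for Sobolev inequalities~\cite{BCLS}. Write $\Theta(x)=x^2e^{x/40}$.

\begin{lemma}\label{lem:key}
Let $(F,G)$ be bounded and $s$-admissible, so that $F\le G$. Suppose that $\rho(F>0)\le1/2$ and that $\rho(F>r)\le22e^{-r}$ for all $r>0$. Then
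\[
\int\Theta(F_+)\,d\rho\le Cv,\qquad\text{where }v=\int\min\{G-F,1\}\,d\rho .
\]
\end{lemma}
\begin{proof}
Write $m(a)=\rho(F>a)$. By integrating the tail, it suffices to prove that
\begin{align}
\int\min\{F_+,1\}^2\,d\rho&\le Cv,\label{eq:small}\\
m(2+r)&\le Cv\,e^{-r/20}\quad\text{for all }r>0.\label{eq:large}
\end{align}

\noindent\textbf{Proving Eq.~\eqref{eq:small}:} For $a\in\{1/2,1/4,\dots\}$, let $F_a$ and $G_a$ be $F$ and $G$ clipped to $[a,2a]$, and put $V_a=G_a-F_a\ge0$. Then $\sum_aV_a\le\min\{G-F,1\}$, and
\begin{equation}\label{eq:step}
F_a(z)-F_a(z')\le V_a(z')+s(z,z').
\end{equation}
We claim that
\begin{equation}\label{eq:level}
a^2m(2a)\le7680\int V_a\,d\rho+\frac18a^2m(a).
\end{equation}
This is clear if $m(a)\ge8m(2a)$, so assume otherwise. Apply Lemma~\ref{lem:paths} to $A=\{F>2a\}$, whose mass $m=m(2a)$ lies in $(0,1/2]$, and take $t=24/(24+\ell)$. Then $\EE\,s(Z_0,Z_t)\le120$, and
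\[
\PP(F(Z_t)>a)\le m(a)\,m^{t-1}\le\min\Big\{\tfrac12e^{(1-t)\ell},\ 8e^{-t\ell}\Big\}\le\tfrac34 .
\]
The last step holds because $(1-t)\ell\le1/3$ when $\ell\le3$, and $t\ell\ge8/3$ when $\ell\ge3$. Since $F_a(Z_0)=2a$, it follows that $\EE[F_a(Z_0)-F_a(Z_t)]\ge a/4$.

Divide the segment from $Z_0$ to $Z_t$ into $N=960/a$ equal parts. Each division point has law at most $\rho/m$. Summing Eq.~\eqref{eq:step} over the parts and using Eq.~\eqref{eq:telescope}, we get
\[
\frac a4\le\frac Nm\int V_a\,d\rho+\frac{120}N=\frac{960}{am}\int V_a\,d\rho+\frac a8 .
\]
This proves Eq.~\eqref{eq:level}.

The sum $\Sigma=\sum_aa^2m(2a)$ is finite, and $\sum_aa^2m(a)\le4\Sigma$. Summing Eq.~\eqref{eq:level} gives $\Sigma\le7680v+\Sigma/2$. Since $\min\{F_+,1\}^2\le16\sum_aa^2\mathbf 1_{\{F>2a\}}$, Eq.~\eqref{eq:small} follows.

\medskip\noindent\textbf{Proving Eq.~\eqref{eq:large}:} By Eq.~\eqref{eq:small},
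\[
b:=\rho(G>2)\le\rho(F>1)+\rho(G-F>1)\le Cv .
\]
Let $A=\{F>2+r\}$. We may assume that $m=\rho(A)$ is positive. Apply Lemma~\ref{lem:paths} with $t=\min\{1/2,r/(20\ell)\}$, so that $\EE\,s(Z_0,Z_t)\le r/2$. With probability at least $1/2$ we have $s(Z_0,Z_t)\le r$, and then $G(Z_t)>2$ by admissibility. Hence $1/2\le m^{t-1}b$, that is,
\[
m\le2b\,m^t=2b\max\{\sqrt m,\ e^{-r/20}\}.
\]
The assumed tail bound gives $\sqrt m\le2e^{-r/2}$. Thus $m\le4be^{-r/20}$, which is Eq.~\eqref{eq:large}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The converse follows by taking $\alpha=\rho_A$ and $\beta=\rho_B$ in Eq.~\eqref{eq:tal}. For the direct statement, we replace $u$ by $u/K$ and assume $K=1$. Let $(F,G)$ be bounded and $c$-admissible, and put $v=\int\min\{G-F,1\}\,d\rho$.

First, we show that after a common shift,
\begin{equation}\label{eq:both}
\int\big(\Theta(F_+)+\Theta(G_-)\big)\,d\rho\le Cv .
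\end{equation}
If $v>1/4$, this follows from Lemma~\ref{lem:tails}(i). If $v\le1/4$, we shift so that $0$ is a median of $F$. Then
\[
\rho(F>0)\le\tfrac12,\qquad\rho(G<0)\le\tfrac12,\qquad\rho(F\ge0)\ge\tfrac12,\qquad\rho(G\le1)\ge\tfrac12-v\ge\tfrac14 .
\]
Eq.~\eqref{eq:conc} for the sets $\{F>r\}$ and $\{G\le1\}$ gives $\rho(F>r)\le8e^{1-r}\le22e^{-r}$. For the sets $\{F\ge0\}$ and $\{G<-r\}$ it gives $\rho(G<-r)\le4e^{-r}$. Since $c\le s$ and $s$ is symmetric, both $(F,G)$ and $(-G,-F)$ are $s$-admissible. Applying Lemma~\ref{lem:key} to these two pairs proves Eq.~\eqref{eq:both}.

Second, for real numbers $x\le y$ and $q=1-e^{x-y}\in[0,1]$, we have
\begin{equation}\label{eq:pointwise}
e^x+e^{-y}-2\le\tfrac32(e^{x_+}-1)^2+\tfrac32(e^{y_-}-1)^2-\tfrac12q .
\end{equation}
Indeed, if $x\le0\le y$, the left-hand side equals $-q-(1-e^x)(1-e^{-y})\le-q$. If $x>0$, it equals $e^{-x}(e^x-1)^2+(1-e^{-x})q-q$, and $(1-e^{-x})q\le\frac12(e^x-1)^2+\frac12q$. The case $y<0$ is symmetric.

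Finally, let $\kappa\ge80$. For $x\ge0$ we have $(e^{x/\kappa}-1)^2\le\Theta(x)/\kappa^2$ and $1-e^{-x/\kappa}\ge\min\{x,1\}/(2\kappa)$. Integrating Eq.~\eqref{eq:pointwise} at $(F/\kappa,G/\kappa)$ and using Eq.~\eqref{eq:both} gives
\[
\int e^{F/\kappa}\,d\rho+\int e^{-G/\kappa}\,d\rho\le2+\frac{Cv}{\kappa^2}-\frac v{4\kappa}.
\]
The right-hand side is at most $2$ when $\kappa$ is a large universal constant $C_0$. The arithmetic--geometric mean inequality then gives Eq.~\eqref{eq:tau}, which is unaffected by the shift. Clipping and Fatou's lemma extend it to unbounded pairs.

The entropy inequality states that $\int F\,d\alpha\le\kappa\,KL(\alpha\|\rho)+\kappa\log\int e^{F/\kappa}d\rho$. Adding the same inequality for $-G$ and $\beta$, and using Eq.~\eqref{eq:dual}, we obtain Eq.~\eqref{eq:tal}. The bound on $RW$ follows from Eq.~\eqref{eq:lift}.
\end{proof}

\begin{remark}\label{rem:tensor}
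Eq.~\eqref{eq:tau} is Maurey's property $(\tau)$, which passes to product measures with the sum of the costs~\cite{Mau}. Hence concentration for the adapted cost is automatically dimension-free: if it holds for $\nu$ with constant $K$, it holds for every power of $\nu$ with constant $C_0K$. For the quadratic cost, this fails already for the uniform distribution on $\{0,1\}$.
\end{remark}

The hypothesis of Theorem~\ref{thm:main} involves the Brenier map, which is rarely explicit. The next theorem replaces it with a condition on the distribution alone.

\begin{theorem}\label{thm:euclid}
Let $\rho$ be strongly log-concave, and let $\nu\in\PCal_2$ be $\sigma$-concentrated. Then Eq.~\eqref{eq:tal} and~\eqref{eq:tau} hold with $\kappa=4C_0\sigma$. In particular,
\[
RW(\mu,\nu)\le4C_0\,\sigma\,KL(\mu\|\nu)\quad\text{for all }\mu\in\PCal_2 .
\]
\end{theorem}
\begin{proof}
Let $A,B\subseteq\ZCal$ have positive mass, and put $\ell=\log\frac2{\rho(A)\rho(B)}\ge\log2$. By Theorem~\ref{thm:main}, it suffices to show that $c(A,B)\le4\sigma\ell$.

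Let $\nu^A=g_\#\rho_A$ and $\nu^B=g_\#\rho_B$. Every coupling of $\nu^A$ and $\rho_B$ lifts to a coupling of $\rho_A$ and $\rho_B$. Hence
\[
T_c(\rho_A,\rho_B)=\int\phi\,d\nu^A+\int u\,d\rho_B-M(\nu^A,\rho_B).
\]
We use this identity for all four pairs formed from $A$ and $B$, noting that $T_c(\rho_A,\rho_A)=T_c(\rho_B,\rho_B)=0$. With $Q(\lambda)=M(\lambda,\rho_A)-M(\lambda,\rho_B)$, we obtain
\begin{equation}\label{eq:four}
c(A,B)\le T_c(\rho_A,\rho_B)+T_c(\rho_B,\rho_A)=Q(\nu^A)-Q(\nu^B).
\end{equation}

We claim that $Q$ is $2\sqrt\ell$-Lipschitz for $W_2$. Let $(X,X')$ be any square-integrable pair, and let $\xi\sim\gamma$ be independent of it. For $t\in\br$, the law $\lambda_t$ of $X_t=(1-t)X+tX'+\varepsilon\xi$ has a density. Let $Z_t^A\sim\rho_A$ and $Z_t^B\sim\rho_B$ be the images of $X_t$ under the two Brenier maps. For every $t'$,
\[
M(\lambda_{t'},\rho_A)\ge\EE\langle X_{t'},Z_t^A\rangle=M(\lambda_t,\rho_A)+(t'-t)\,\EE\langle X'-X,Z_t^A\rangle .
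\]
Thus $t\mapsto M(\lambda_t,\rho_A)$ is convex, with derivative $\EE\langle X'-X,Z_t^A\rangle$ almost everywhere. The same holds for $B$. By Lemma~\ref{lem:interp}, for almost every $t$,
\[
\Big|\frac d{dt}Q(\lambda_t)\Big|=\big|\EE\langle X'-X,Z_t^A-Z_t^B\rangle\big|\le2\sqrt\ell\,\big(\EE\|X'-X\|^2\big)^{1/2}.
\]
Integrating over $[0,1]$ and letting $\varepsilon\to0$ proves the claim.

Since $\nu^A\le\nu/\rho(A)$ and $\nu^B\le\nu/\rho(B)$, Lemma~\ref{lem:tails}(ii) for the cost $\|x-y\|^2/\sigma^2$ gives $W_2^2(\nu^A,\nu^B)\le\sigma^2(2+\ell)\le4\sigma^2\ell$. Together with Eq.~\eqref{eq:four} and the claim, this gives $c(A,B)\le4\sigma\ell$.
\end{proof}

\noindent\textbf{RWGANs.} For the rest of this section the prior is $\gamma$, and $\XCal$ is a compact set with at least two points. Its Gaussian width is $\omega=\int\max_{x\in\XCal}\langle x,z\rangle\,d\gamma(z)$. A \emph{critic} is a lower semicontinuous function $f:\XCal\to(-\infty,\infty]$ that is finite somewhere. It defines
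\[
f^*(z)=\max_{x\in\XCal}\{\langle x,z\rangle-f(x)\},\qquad\Phi(f)=\int f^*\,d\gamma,\qquad S_f(x)=f(x)+\Phi(f).
\]
The maximizer $g_f(z)$ equals $\nabla f^*(z)$ almost everywhere. We use it as the generator, and put $\nu_f=(g_f)_\#\gamma$. For a data distribution $\mu\in\PCal(\XCal)$, the objective is
\[
\LCal(f)=\int S_f\,d\mu-M(\mu,\gamma)\ge0 .
\]
It is convex in $f$, and its last term does not depend on $f$. The adapted potential of $\nu_f$ is $f^{**}\le f$. Hence $RW(\mu,\nu_f)\le\LCal(f)$, with equality when $\XCal$ and $f$ are convex.

We first record that this objective controls the Wasserstein-1 distance. The estimate is a Gaussian counterpart of the stability bounds for perturbed optimizers in~\cite{SN}.

\begin{proposition}\label{prop:lower}
For every critic $f$, every $1$-Lipschitz function $h$ and every $t\in\br$,
\begin{equation}\label{eq:smooth}
\Phi(f-th)\le\Phi(f)+t\int h\,d\nu_f+\frac{\omega t^2}2 .
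\end{equation}
Consequently, $W_1^2(\mu,\nu_f)\le2\omega\,\LCal(f)$.
\end{proposition}
\begin{proof}
Choose points $x_1,x_2,\dots$ such that the pairs $(x_i,f(x_i))$ are dense in the finite part of the graph of $f$. Let
\[
U(z,t)=\varepsilon\log\sum_{i\le N}\exp\big((\langle x_i,z\rangle-f(x_i)+th(x_i))/\varepsilon\big).
\]
With respect to the softmax weights, $\partial_t^2U=\mathrm{Var}(h)/\varepsilon\le\mathrm{tr}\,\mathrm{Cov}(x)/\varepsilon=\Delta_zU$. Gaussian integration by parts gives $\int\Delta_zU\,d\gamma=\int\langle z,\nabla_zU\rangle\,d\gamma\le\omega$. Letting $\varepsilon\to0$ and then $N\to\infty$, we find that $t\mapsto\Phi(f-th)-\omega t^2/2$ is concave.

Inserting $x=g_f(z)$ in the definition of $(f-th)^*$ gives $\Phi(f-th)\ge\Phi(f)+t\int h\,d\nu_f$ for all $t$. So the only possible supergradient of this concave function at $0$ is $\int h\,d\nu_f$, which proves Eq.~\eqref{eq:smooth}. It follows that
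\[
0\le\LCal(f-th)\le\LCal(f)-t\int h\,d(\mu-\nu_f)+\omega t^2/2 .
\]
Optimizing over $h$ and $t$ gives the last assertion.
\end{proof}

From now on, $u$, $g$ and $\phi$ are adapted to the data distribution $\mu$, and $\kappa>0$ is a constant for which Eq.~\eqref{eq:tau} holds. By Theorem~\ref{thm:euclid}, we can take $\kappa=4C_0\sigma$ if $\mu$ is $\sigma$-concentrated, and we can always take $\sigma$ to be the diameter of $\XCal$. The map $g$ takes values in $\XCal$. Hence $\phi$, restricted to $\XCal$, is a critic with $\phi^*=u$, $\nu_\phi=\mu$ and $\LCal(\phi)=0$.

Let $f$ be a critic that is finite on $g(\ZCal)$. The pair $F=(\phi-f)\circ g$, $G=f^*-u$ is $c$-admissible by the Fenchel--Young inequality. Eq.~\eqref{eq:tau} and Jensen's inequality therefore give
\begin{equation}\label{eq:central}
\int e^{(S_\phi-S_f)/\kappa}\,d\mu\le1 .
\end{equation}
This is the basic inequality satisfied by likelihood ratios, also known as the central condition~\cite{vE}. Here it holds although $\mu$ and $\nu_f$ may be mutually singular. It allows us to use the midpoint argument from maximum likelihood theory~\cite{vdG}.

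\begin{theorem}\label{thm:erm}
Let $\FCal$ be a class of real continuous critics, compact in the uniform norm, and let $N_\varepsilon$ be the size of an $\varepsilon$-net in $\FCal$. Given $n$ independent samples $X_i\sim\mu$, let $\widehat f$ be a measurable minimizer of $\sum_iS_f(X_i)$ over $\FCal$. Then
\[
\EE\,W_1^2(\mu,\nu_{\widehat f})\le8\omega\Big(\frac12\min_{f\in\FCal}\LCal(f)+\varepsilon+\frac{\kappa\log N_\varepsilon}n\Big).
\]
\end{theorem}
\begin{proof}
For $f\in\FCal$, put $\bar f=(f+\phi)/2$ and $J_f=\frac12(\Phi(f)+\Phi(\phi))-\Phi(\bar f)$. Let $h$ be $1$-Lipschitz. Since $\bar f$ is also the midpoint of $f-th$ and $\phi+th$, the convexity of $\Phi$ and Eq.~\eqref{eq:smooth} give $J_f\ge\frac t2\int h\,d(\mu-\nu_f)-\omega t^2/2$. Optimizing yields $J_f\ge W_1^2(\mu,\nu_f)/(8\omega)$.

By the definition of $S$, we have
\[
J_f=\frac12\int(S_f-S_\phi)\,d\widehat\mu_n+H_f,\qquad\text{where }H_f=\int(S_\phi-S_{\bar f})\,d\widehat\mu_n .
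\]
Eq.~\eqref{eq:central} for $\bar f$ gives $\EE e^{nH_f/\kappa}\le1$. Hence the maximum of $H_f$ over the net has expectation at most $\kappa\log N_\varepsilon/n$. Moreover, $|H_f-H_{f'}|\le\|f-f'\|_\infty$. At $f=\widehat f$, the first term in the formula for $J_f$ has expectation at most $\frac12\min_\FCal\LCal$. These three bounds prove the theorem.
\end{proof}

\begin{remark}
For $\XCal=[0,1]^d$ we have $\omega=d/\sqrt{2\pi}$. Suppose that $\FCal$ is a network whose $k$ parameters range over a ball of radius $R$, and that the critic is $L$-Lipschitz in them. Taking $\varepsilon=1/n$, the expected normalized error $W_1^2/d$ is at most $C\min_\FCal\LCal+C(1+\sigma k\log(2+nLR))/n$. The critic need not be convex or clipped, and the generator may be discontinuous.
\end{remark}

We turn to training. Consider critics $f_w=f_0+\langle w,\Psi\rangle$, where $f_0:\XCal\to\br$ and $\Psi:\XCal\to\br^k$ are continuous, $\|\Psi\|\le1$, and $w$ ranges over a compact convex set $\WCal$ of diameter $R$. Algorithm~\ref{alg} uses the critic gradient of~\cite{WGAN,GHLY} with batch size one. No separate generator update is needed.

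\begin{algorithm}[t]
\caption{RWGAN with the adapted cost.}\label{alg}
\begin{algorithmic}
\REQUIRE $w_1\in\WCal$: initial parameter; $\tau>0$: step size parameter; $n$: number of steps.
\FOR{$j=1,\dots,n$}
\STATE Draw $x_j\sim\mu$ and $z_j\sim\gamma$ independently, and set $y_j\leftarrow g_{f_{w_j}}(z_j)$.
\STATE $w_{j+1}\leftarrow\mathrm{Proj}_\WCal\big(w_j-\frac1{\tau(j+1)}(\Psi(x_j)-\Psi(y_j))\big)$.
\ENDFOR
\RETURN $\bar w=\frac2{n(n+1)}\sum_{j=1}^nj\,w_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sgd}
Suppose that $\mathrm{Cov}_\mu(\Psi)\succeq\eta I$ with $\eta>0$, and run Algorithm~\ref{alg} with $\tau=\eta/(16(\kappa+R))$. Then
\[
\EE\,RW(\mu,\nu_{f_{\bar w}})\le\EE\,\LCal(f_{\bar w})\le3\min_{w\in\WCal}\LCal(f_w)+\frac{128(\kappa+R)}{\eta\,(n+1)} .
\]
\end{theorem}
\begin{proof}
Write $\LCal(w)=\LCal(f_w)$, let $w_\star$ be a minimizer, and put $Y_w=(S_{f_w}-S_\phi)/\kappa$. The function $\vartheta(y)=y^2/(2+|y|)$ satisfies $\vartheta(y)\le e^{-y}-1+y$ and $\vartheta(y-y')\le4\vartheta(y)+4\vartheta(y')$. By Eq.~\eqref{eq:central}, $\int\vartheta(Y_w)\,d\mu\le\LCal(w)/\kappa$. Since $|Y_w-Y_{w_\star}|\le2R/\kappa$, we obtain
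\[
\eta\|w-w_\star\|^2\le\kappa^2\int(Y_w-Y_{w_\star})^2\,d\mu\le8(\kappa+R)\big(\LCal(w)+\LCal(w_\star)\big).
\]
Let $r_j=\EE\|w_j-w_\star\|^2$, $L_j=\EE\LCal(w_j)$ and $L_\star=\LCal(w_\star)$. The last display gives $2\tau r_j\le L_j+L_\star$.

The vector $\Psi(x_j)-\Psi(y_j)$ has norm at most $2$, and its conditional mean is a subgradient of $\LCal$ at $w_j$. Hence $r_{j+1}\le r_j-2a_j(L_j-L_\star)+4a_j^2$, where $a_j=1/(\tau(j+1))$. Combining the two inequalities gives
\[
L_j-3L_\star\le\tau(j-1)r_j-\tau(j+1)r_{j+1}+\frac4{\tau(j+1)} .
\]
As in~\cite{LSB}, we multiply by $j$ and sum, obtaining $\sum_jj(L_j-3L_\star)\le4n/\tau$. The convexity of $\LCal$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sgd} counts samples and generator evaluations. Each evaluation is a maximization over $\XCal$. This is a convex program when $\XCal$ and $f_w$ are convex, and it can be hard otherwise.
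\end{remark}

\section{Examples}\label{sec:examples}
We illustrate the results with the prior $\gamma$.

\textbf{Gaussian data.} For $\nu=N(0,\Sigma)$ with $\Sigma\succ0$, the adapted potential is $\phi(x)=\frac12x^\top\Sigma^{-1/2}x$, which gives a Mahalanobis cost. If $\Sigma=a^2I$ and $\mu$ is a translate of $\nu$, then $RW(\mu,\nu)=a\,KL(\mu\|\nu)$. Since $\nu$ is $2a$-concentrated, Theorem~\ref{thm:euclid} is sharp up to its universal constant.

\textbf{Two clusters.} Let $\nu_q=(1-q)\delta_0+q\delta_D$ on the line, and let $q\to1/2$. Then $KL(\nu_q\|\nu_{1/2})\sim2(q-1/2)^2$. For any fixed strictly convex differentiable $\phi$, the distance $RW_\phi(\nu_q,\nu_{1/2})$ has order $|q-1/2|$, so Talagrand's inequality fails. For the adapted potential, $u(z)=Dz_+$ and Eq.~\eqref{eq:RW} gives
\[
RW(\nu_q,\nu_{1/2})=D\big(I(1/2)-I(q)\big)\sim\sqrt{\pi/2}\,D\,(q-1/2)^2,
\]
where $I(q)$ is the Gaussian density at its $q$-quantile.

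\textbf{Generated data.} Let $\nu$ be the image of a standard Gaussian, of any dimension, under a Borel map $h$ with $\|h(z)-h(z')\|\le L\|z-z'\|+D$. This covers Lipschitz networks followed by rounding or by arbitrary bounded offsets. By Lemma~\ref{lem:interp}, sets of Gaussian measures $a$ and $b$ are at distance at most $2\sqrt{\log(1/(ab))}$. Hence $\nu$ is $2(L+D)$-concentrated, and $RW(\mu,\nu)\le C(L+D)\,KL(\mu\|\nu)$. No regularity of the Brenier map of $\nu$ is needed. By Remark~\ref{rem:tensor}, the same constant works for every finite product of such distributions.

\section{Conclusion}\label{sec:conclusion}
Requiring unbiased minibatch comparisons determines the potential of an RW distance once a prior is fixed. For this potential and a log-concave prior, concentration and Talagrand's inequality are equivalent for every distribution with finite second moment. This gives a precise sense in which Bregman costs fit data geometry, and it leads to fast rates for estimation and training. We have not optimized the constant $C_0$ or tested the algorithm on images. It remains open whether Theorem~\ref{thm:euclid} holds when only convex Lipschitz functions are assumed to concentrate.

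\end{document}
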